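# Online Generalized Assignment with Unknown Poisson Arrivals: A Square-Root Dependence on the Dimension under Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online Generalized Assignment Problem in which offline bins have $D$-dimensional capacities and online items follow independent Poisson processes with unknown rates. The known competitive ratios are of order $1/D$, and this order is optimal for arbitrary real demands. We show that it can be forced only by demands written with nearly exponentially many bits. For integer capacities and demands of at most $b$ bits, we give an algorithm whose competitive ratio against the offline optimum is $\Omega\big(1/(\sqrt{D\ln 2b}\,\ln^2 2D)\big)$. When $b$ is polynomial in $D$, this is $D^{-1/2}$ up to logarithmic factors. The algorithm needs no historical data, allows arbitrary rewards and any number of bins and types, and also works under random order. It takes exponential time, and no polynomial-time algorithm has this guarantee unless $\mathsf{NP}\subseteq\mathsf{BPP}$. We also construct hard instances with known rates. For $b\ge 2\log_2D+1$, the optimal worst-case ratio is therefore $1/\min\{D,\sqrt{D\ln 2b}\}$ up to factors polylogarithmic in $D$, whatever the amount of historical data.

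*Key words*: Online Resource Allocation, Multidimensional Packing, Sample-based Algorithm, Competitive Ratio

## 1. Introduction

In the online multidimensional Generalized Assignment Problem (GAP), a platform owns bins that each supply $D$ resources. Items arrive over time, and each has a reward and a demand vector for every bin. The platform must pack or reject an item when it arrives, and it wants to maximize its total reward.

In the usual applications, resources come in discrete units.

*Cloud computing.* A server supplies cores, bytes of memory and storage, and a request asks for a whole number of each.

*Ridesharing and task assignment.* A vehicle has a whole number of seats, and a task has a whole number of open positions.

The basic question is how fast performance must deteriorate as $D$ grows. Naori and Raz (2019) obtained the ratio $e^{-1/4}/(4D+2)$ under random order and proved that order $1/D$ cannot be improved. Li et al. (2023) introduced the model with unknown Poisson rates and historical data. Taking the order $1/D$ as settled, they improved the constant when every type arrives frequently, and studied how data improves it further.

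The hard instance behind the order $1/D$ uses exponentially many separate scales of demand. One might expect a more careful construction to remove this feature. Indeed, with integers no larger than $D$, the linear programming (LP) relaxation already has a gap of order $D$, and the offline problem is NP-hard to approximate within $D^{1-\varepsilon}$. We show that no such construction exists. Define

$$\Phi(D,b)=\min\Big\{D,\sqrt{D\ln(2b)}\Big\}.$$

Our results are as follows.

- **An algorithm.** For $b$-bit integer capacities and demands, Algorithm 1 has ratio $\Omega\big(1/(\Phi\ln^2 2D)\big)$ (Theorem 1). It knows neither the types nor their rates and uses no history. Its running time is exponential. Consequently, forcing a ratio of $O(1/D)$ requires $b\ge\exp(\Omega(D/\ln^4 2D))$ bits.
- **A matching impossibility.** For $D\ge2$ and $b\ge2\log_2D+1$, no algorithm has ratio above $O(\ln(2D)/\Phi)$, even with one bin and known rates (Theorem 2). In the worst case over all rates, historical data can thus improve the ratio by at most a polylogarithmic factor. These instances contain many rare types, so we do not claim optimality when every type is frequent.
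- **Real demands.** For arbitrary real demands, the ratio $D^{-1/2}$ is attained up to logarithmic factors if capacities may be exceeded by a fraction $2^{-\mathrm{poly}(D)}$ (Corollary 1).

The algorithm rests on a dichotomy. A *profile* of a bin is a short description of a few slots, together with the room that each slot leaves to the others. If suitable profiles can be filled in many disjoint ways, we can learn such profiles from a sample and commit to them. Otherwise, most of the optimum lies in a *kernel* of about $e^{\sqrt D}$ edges per bin, with logarithmic factors suppressed in the exponent. On such a kernel, repeated re-optimization loses only the logarithm of that number. The two losses balance at about $\sqrt D$.

### 1.1. Related Work

Naori and Raz (2019) is the closest work. Besides the results above, they obtained ratio $\Omega(D^{-1/2})$ when every demand is either zero or the full capacity. Kesselheim et al. (2014) obtained $\Omega(D^{-1/(B-1)})$ when demands are at most a $1/B$ fraction of capacity, for $B\ge2$. For general demands, we know of no earlier guarantee of larger order than $1/D$ that is independent of the number of items. This is so even for one bin and integers bounded by $D$.

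A second line of work allows arbitrary downward-closed constraints and lets the ratio depend on the number $M$ of items. Rubinstein (2016) obtained $\Omega(1/\log M)$ for unit rewards under random order. Rubinstein and Singla (2026) extended this to general rewards, and Zhang (2026) proved it tight. For one bin, these guarantees are stronger than ours unless $M$ is exponential in about $\sqrt D$, but they vanish as $M$ grows. Our guarantee does not depend on $M$.

On the negative side, Babaioff et al. (2007) introduced hard instances made of mutually exclusive groups. Saxena et al. (2023) and Fotakis et al. (2026) represented such instances with few zero-one constraints. We quote the latter result in Section 4.2.

Several of our tools adapt earlier ideas:

- Lemma 2 follows the sample-and-resolve method of Kesselheim et al. (2013, 2014).
- Lemma 3 is a variant of the argument of Rubinstein (2016), sharpened so that the number of bins drops out.
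- Greedy sample prices come from Korula and Pál (2009); see also Kaplan et al. (2021).
- Lemma 6 uses the alternative between many disjoint sets and a small hitting set, as in Erdős and Rado (1960).
- Theorem 2 spreads the geometric scales of Naori and Raz (2019) over several coordinates.

The profiles, and their use to obtain a kernel, are the new ingredients.

## 2. Preliminaries

Let $[k]=\{1,\dots,k\}$. There is a set $U$ of bins and a finite set $V$ of item types. Bin $u$ has capacity $C_u^d>0$ in dimension $d\in[D]$. Packing an item of type $v$ into $u$ earns $w_{uv}\ge0$ and consumes $r_{uv}^d\ge0$ in dimension $d$. Types arrive according to independent Poisson processes with unknown rates. An item reveals its rewards and demands on arrival.

We scale the horizon and all capacities to one. An *edge* $e=(u,x)$ is a pair of a bin and an item that fits into that bin when it is empty. It has reward $w_e$ and demands $r_e^d\in[0,1]$. A set of edges is a *feasible packing* if it uses each item at most once and respects all capacities.

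**Precision.** An instance has *precision* $b$, for an integer $b\ge1$, if every edge satisfies

$$r_e^d=1\quad\text{or}\quad r_e^d\le1-2^{-b}\qquad\text{for all }d\in[D].$$

This holds whenever the original demands and capacities are integers and the capacities are at most $2^b$. The algorithm is given $b$.

**Historical data.** In the model of Li et al. (2023), the algorithm also observes the arrival process over $h$ earlier horizons. Our algorithm ignores these data. Our impossibility results allow the rates to be known, so they hold for every $h$.

**Competitive ratio.** The competitive ratio is the infimum, over instances, of the algorithm's expected reward divided by the expected reward of an optimal offline packing.

**Random times.** We analyze our algorithm in a more demanding model. A finite set $I$ of distinctly labeled items is fixed, and the items arrive at independent uniform times in $[0,1]$. The algorithm knows neither $I$ nor $|I|$. We write $t_x$ for the arrival time of $x$, $P_t$ for the items that have arrived by time $t$, and $\mathrm{OPT}$ for the optimum on $I$.

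Guarantees in this model apply to Poisson arrivals: give each arrival an independent uniform label, and condition on the set of labeled items. They also apply to random order with a known number of items, since the algorithm can generate the times itself. All ties are broken by fixed rules that use labels and ignore arrival times.

A *sampling phase* rejects all items in the first half of the available time. The resulting sample $S$ contains each item independently with probability $1/2$. Conditional on $S$, the remaining items form a random-time instance after rescaling time, so sampling phases can be nested. For any function $\varphi$,

$$\mathbb E\sum_{x\in I\setminus S}\varphi(S\cup\{x\},x)=\mathbb E\sum_{x\in S}\varphi(S,x).\tag{1}$$

This holds because adding $x$ to $S$ is a measure-preserving map from the event $x\notin S$ to the event $x\in S$.

Throughout, we set

$$\Lambda=\lceil2\ln(14D)\rceil,\qquad\eta=1/\Lambda.$$

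### 2.1. Important Lemmas

We use three general lemmas. All proofs are in the appendix.

**Lemma 1 (Reverse Exposure).** *Let $0<a<s\le1$, and let the items of a finite set $X$ arrive at independent uniform times in $[0,s]$. Let $\psi(t,P,x)\ge0$, for $x\in P\subseteq X$, be bounded and measurable in $t$. Put $c(t,P)=\sum_{x\in P}(\psi(t,P,x)-1)$. Then*

$$\mathbb E\left[\exp\left(-\int_a^s c(t,P_t)\frac{dt}{t}\right)\prod_{x:\,t_x>a}\psi(t_x,P_{t_x},x)\right]=1.$$

A *slot system* is an auxiliary packing problem. Each edge belongs to one item, has a reward, lies in at most one *slot*, and puts a load in $[0,\eta]$ on each of at most $D$ *resources*. A set of edges is *$K$-feasible* if it has at most one edge per item, at most $K$ edges per slot, and load at most $K$ on each resource.

The procedure $\mathrm{Round}(K)$ rejects all items until time $3/4$. When an item $x$ arrives at a later time $t$, it computes a maximum-reward $K$-feasible set on $P_t$. If this set contains an edge of $x$, the procedure proposes that edge with probability $1/K$. It accepts a proposal if the accepted set remains $1$-feasible.

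**Lemma 2 (Rounding).** *For $K\ge1$, the expected reward of $\mathrm{Round}(K)$ is at least $1/(8K)$ times the maximum reward of a $K$-feasible set on $I$.*

The next procedure, $\mathrm{Reopt}$, maximizes the number of packed edges. For a feasible packing $A$ and a set $P$ of items not used by $A$, let $\mathrm{Ext}(A,P)$ be a largest set of edges on items of $P$ whose union with $A$ is feasible.

The procedure rejects all items until time $1/2$. When $x$ arrives later, let $A$ be the current packing. Let $P$ consist of all arrived items not used by $A$, including $x$ and the rejected items. If $\mathrm{Ext}(A,P)$ contains an edge of $x$, the procedure accepts that edge.

**Lemma 3 (Re-optimization).** *Consider a unit-reward instance with edge set $\mathcal E$, and let $A$ be the output of $\mathrm{Reopt}$. For every $\theta\in(0,1)$,*

$$\ln(1/\theta)\,\mathbb E|A|\ \ge\ \mathrm{OPT}/3-\theta|\mathcal E|.$$

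## 3. Online Multidimensional GAP

For an edge $e$, let $B(e)=\{d:r_e^d>\eta\}$. The edge is *small* if $B(e)$ is empty and *large* otherwise. In one bin, a feasible packing has at most $\Lambda$ demands above $\eta$ in each dimension. Its edges in that bin therefore satisfy

$$\sum_e|B(e)|\le\Lambda D.\tag{2}$$

In particular, a bin holds at most $\Lambda D$ large edges. Our remaining parameters are

$$\nu=\ln(3D^2b),\qquad\alpha=\Big\lceil6\sqrt{\Lambda D(\Lambda+\nu)}\Big\rceil,\qquad\ell=\Big\lfloor\frac{2\Lambda D}{\alpha}\Big\rfloor,\qquad Z=\lceil\log_2(\Lambda D)\rceil+1.$$

They satisfy $\alpha\ge4$, $\alpha^2\ge32\Lambda^2D$, and $\ell\le\ell\nu\le\alpha$.

Small edges are handled by Lemma 2. For large edges, we first reduce to unit rewards. We then call a procedure $\mathrm{Unit}$, which runs one of two procedures, $\mathrm{Profile}$ or $\mathrm{Kernel}$, with equal probability. These are defined in Sections 3.2 and 3.3.

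**Algorithm 1: Sample-based algorithm for precision $b$**

Choose one of the following three branches uniformly at random.

1. **Small edges.** Run $\mathrm{Round}(1)$ on the small edges. The resources are the pairs $(u,d)$, the loads are the demands, and there are no slots.
2. **Matching.** Run $\mathrm{Round}(1)$ on all edges, with one slot per bin and no resources.
3. **Large edges.** Discard the small edges.
   - *Sampling phase.* Observe a sample $S$. Compute its greedy matching by scanning edges in decreasing order of reward. Let $p_u$ be the reward of the edge matched to $u$, or zero if there is none.
   - *Choice of scale.* Draw $i$ uniformly from $\{0,\dots,Z-1\}$. Discard bins with $p_u=0$, and set $\omega_u=2^{\lfloor\log_2p_u\rfloor-i}$ for the others.
   - *Packing phase.* For each value $\omega$, simulate a copy of $\mathrm{Unit}$ on the later items. This copy uses the bins with $\omega_u=\omega$ and their edges with $\omega\le w_e<2\omega$. If one or more copies accept an item, pack it as instructed by the accepting copy with the largest $\omega$.

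Each copy keeps its own simulated packing. The actual contents of a bin are a subset of its simulated contents, so the output is feasible.

In Sections 3.1–3.3, we consider an instance with $n$ bins, only large edges, and unit rewards.

### 3.1. Profiles and Bundles

A *profile* of a bin consists of:

- a possibly empty family of pairwise disjoint nonempty sets $B_1,\dots,B_t\subseteq[D]$, called slots, with $\sum_j|B_j|\le\ell$;
- a *margin* $s_d\in\{0,2^{-b},\dots,2^{-1}\}$ for each dimension $d$ that lies in a slot.

For the other dimensions we put $s_d=1$.

A profile can be encoded by $\ell$ symbols. Each is either blank or lists a dimension, the smallest element of its slot, and its margin. The number of profiles is thus at most

$$\big(1+D^2(b+1)\big)^\ell\le e^{\ell\nu}\le e^\alpha.\tag{3}$$

Precision enters the analysis only through the number of possible margins.

An edge $e$ of the bin is *admissible for slot $B_j$* if $B(e)=B_j$ and

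$$r_e^d\le1-s_d\quad(d\in B_j),\qquad r_e^d\le\eta s_d\quad(d\notin B_j).$$

For $d\notin B_j$, it puts load $r_e^d/s_d$ on the resource $(u,d)$, where $0/0=0$. It puts no load on the dimensions in $B_j$.

A vector $\mathbf J=(J_u)_{u\in U}$ of profiles thus defines a slot system on the admissible edges. Every $1$-feasible set of this system is a feasible packing. In a dimension that lies in a slot, the slot's occupant uses at most $1-s_d$, and the other edges together use at most $s_d$. In any other dimension, load equals demand.

A *bundle* for bin $u$ and profile $J$ is a set of admissible edges of $u$, one for each slot, with load at most $2$ on every resource. The following lemma shows that profiles capture a $1/\alpha$ fraction of any packing.

**Lemma 4.** *Every feasible set $X$ of large edges of one bin contains a bundle with $\lfloor|X|/\alpha\rfloor$ edges.*

For a set $X$ of items, let $f_{\mathbf J}(X)$ be the largest size of a $2\alpha$-feasible set on $X$ in the system defined by $\mathbf J$. Put

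$$F=\max_{\mathbf J}f_{\mathbf J}(I).$$

The next two procedures deal with large and small values of $F$, respectively.

### 3.2. Profile Phase

The procedure $\mathrm{Profile}$ observes a sample $S$ and chooses $\mathbf J^*$ to maximize $f_{\mathbf J}(S)$. It then runs $\mathrm{Round}(2\alpha)$ on the later items, in the system defined by $\mathbf J^*$. By (3), overfitting to the sample costs only $O(\alpha)$ edges per bin.

**Lemma 5.** *The expected number $\mathrm{PRO}$ of edges packed by $\mathrm{Profile}$ satisfies $F\le80\alpha\,\mathrm{PRO}+10\alpha n$.*

### 3.3. Kernel Phase

When $F$ is small, a bounded number of edges per bin contains most of every large packing.

**Lemma 6.** *For each $X\subseteq I$, one can compute from $X$ alone a set $H(X)$ of edges on items of $X$ such that*

1. *$|H(X)|\le ne^{2\alpha}$, and*
2. *every feasible packing $M$ of items of $X$ satisfies $|M\setminus H(X)|\le2F+\alpha n$.*

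The procedure $\mathrm{Kernel}$ observes a sample $S$. It keeps an edge of a later item $x$ exactly when that edge lies in $H(S\cup\{x\})$. It runs $\mathrm{Reopt}$ on the later items with the kept edges.

**Lemma 7.** *The expected number $\mathrm{KER}$ of edges packed by $\mathrm{Kernel}$ satisfies $\mathrm{OPT}\le12\alpha\,\mathrm{KER}+4F+8\alpha n$.*

Let $\mathrm{UNIT}=(\mathrm{PRO}+\mathrm{KER})/2$ be the expected size of the output of $\mathrm{Unit}$. Lemmas 5 and 7 give

$$\mathrm{OPT}\le640\,\alpha\,(\mathrm{UNIT}+n).\tag{4}$$

### 3.4. General Rewards

We return to arbitrary rewards. Let $\mathrm{OPT}^{\rm large}$ be the optimum that uses only large edges. Let $\mathrm{MAT}$ be the maximum reward of a matching, that is, a packing with at most one item per bin. Let $\mathrm{LARGE}$ be the expected reward of Branch 3. The matching pays for the additive term in (4).

**Lemma 8.** *$\mathrm{OPT}^{\rm large}\le6000\,Z\alpha\,(\mathrm{LARGE}+\mathrm{MAT})$.*

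### 3.5. Competitive Ratio Analysis

**Theorem 1.** *For all $D,b\ge1$, on instances of precision $b$, Algorithm 1 has competitive ratio at least*

$$\max\left\{\frac1{144000\,Z\alpha},\ \frac1{24\Lambda D}\right\}=\Omega\left(\frac1{\Phi(D,b)\ln^2(2D)}\right).$$

*This holds for Poisson arrivals with arbitrary unknown rates and no historical data, and for random order with a known number of items. Running time is not restricted.*

## 4. Analysis for Special Cases

### 4.1. Known Arrival Rates

Our hard instances have one bin and unit rewards. Their types form $N$ groups of $q$ types each. The following lemma is the Poisson form of the example of Babaioff et al. (2007).

**Lemma 9.** *Suppose that $N\ge(2q)^q$ and that one item of each type in a group can be packed together. Suppose also that every feasible set of more than $s\ge1$ items lies within one group. If each type has rate $1/q$, then no algorithm has ratio above $(s+1)/((1-1/e)q)$, even if it knows the rates.*

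We realize this structure by writing a group's name with several digits and giving each digit its own dimensions.

**Theorem 2.** *Let $D\ge2$ and $b\ge2\log_2D+1$. Every algorithm has competitive ratio $O(\ln(2D)/\Phi(D,b))$ on instances with integer demands and integer capacities at most $2^b$. This holds even with one bin, unit rewards and known rates.*

In this range of $b$, Theorems 1 and 2 determine the optimal ratio within a factor $O(\ln^3 2D)$ for every amount of history.

### 4.2. Small Precision and Light Edges

For smaller $b$, we use a known construction. Two partitions are *qualitatively independent* if every block of one meets every block of the other. Fotakis et al. (2026, Theorem 4) prove the following. For all sufficiently large $q$, there are $q^{3q}$ pairwise qualitatively independent partitions into $q$ blocks on a ground set of at most $q^2e^{O(\sqrt{\log q})}$ points.

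An edge is *light* if all its demands are at most half of the capacity. Instances with only light edges have precision one. The first part of the next proposition transfers the hard instance of Fotakis et al. to Poisson arrivals, and the second is a variation on it.

**Proposition 1.** *Even with known rates, the optimal ratio is at most $D^{-1/2}e^{O(\sqrt{\log D})}$ in each of the following cases:*

1. *all capacities are one and all demands are zero or one;*
2. *all edges are light, with integer demands and integer capacities at most $2\sqrt D$.*

Together with Theorems 1 and 2, this shows that the optimal ratio is $D^{\pm o(1)}/\Phi(D,b)$ for every $b\ge1$. It also shows that, for polynomial $b$, allowing edges that are not light does not change the exponent of $D$.

### 4.3. Real-Valued Demands

Suppose all capacities are enlarged by a factor $1+\varepsilon$. The original edges then have relative demands at most $1/(1+\varepsilon)$, so Theorem 1 applies.

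**Corollary 1.** *Let the demands be arbitrary, let $\varepsilon>0$, and put $b=\lceil\log_2(1+1/\varepsilon)\rceil$. An algorithm that may use $1+\varepsilon$ times each capacity attains ratio $\Omega\big(1/(\sqrt{D\ln 2b}\,\ln^2 2D)\big)$ against the optimum with the original capacities.*

### 4.4. LP Benchmarks and Running Time

The following standard example explains two features of Theorem 1. Given a graph on $[D]$, take one bin with capacity $D$ in each dimension. Vertex $v$ is a unit-reward item with demand $D$ in dimension $v$, demand one in the dimension of each neighbor, and zero elsewhere. The feasible packings are exactly the independent sets.

For the complete graph, the optimum is one, while packing half of every item is fractionally feasible. Thus no algorithm has ratio above $2/D$ against the natural LP relaxation, even with $b=\lceil\log_2D\rceil$.

For general graphs, independent set is NP-hard to approximate within $D^{1-\varepsilon}$ (Zuckerman 2007; see Dean et al. 2005 for packing). With unit Poisson rates, the expected optimum is at least $1-1/e$ times the independence number. A randomized polynomial-time algorithm with ratio $D^{-1+\varepsilon}$, for a fixed $\varepsilon>0$, would therefore imply $\mathsf{NP}\subseteq\mathsf{BPP}$.

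## 5. Conclusions

We determined, up to polylogarithmic factors, how the optimal ratio of online multidimensional GAP depends on dimension and precision when $b\ge2\log_2D+1$. For polynomially many bits, ignorance of the future and of the rates costs a factor of about $\sqrt D$. The larger loss incurred by polynomial-time algorithms is computational. The results are asymptotic, and we have not optimized the constants. It remains open to close the logarithmic gap and to determine the value of historical data within that gap.

## Appendix A: Proofs for Section 2

### A.1. Proof of Lemma 1

Let $\Gamma(X,s)$ be the integral of the expression inside the expectation over all time vectors in $[0,s]^X$. We prove $\Gamma(X,s)=s^{|X|}$ by induction on $|X|$. The empty set is immediate.

Put $R(\tau)=\exp(\int_a^\tau c(t,X)\,dt/t)$. Splitting according to the last item $x$ and its time $\tau$ gives

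$$R(s)\Gamma(X,s)=a^{|X|}+\int_a^sR(\tau)\sum_{x\in X}\psi(\tau,X,x)\,\Gamma(X\setminus\{x\},\tau)\,d\tau.$$

By induction, the integrand equals $R(\tau)\big(|X|+c(\tau,X)\big)\tau^{|X|-1}$. This is the derivative of $R(\tau)\tau^{|X|}$ almost everywhere. The right side is therefore $R(s)s^{|X|}$. □

### A.2. Proof of Lemma 2

Let $f(P)$ be the maximum reward of a $K$-feasible set on $P$. Let $w(x,P)$ be the reward of the edge of $x$ in the chosen optimal set, or zero if there is none.

The law of $P_t$ given $t_x=t$ is its law given $x\in P_t$. Also, $\mathbb Ef(P_t)\ge tf(I)$, by restricting an optimal set on $I$. The expected reward of the proposals is thus

$$\frac1K\int_{3/4}^1\sum_x\mathbb E[w(x,P_t)\mid x\in P_t]\,dt=\frac1K\int_{3/4}^1\frac{\mathbb Ef(P_t)}{t}\,dt\ge\frac{f(I)}{4K}.$$

It suffices to show that each proposal is accepted with probability at least $1/2$. Condition on $t_x=t$, on $P_t$, and on the proposal of an edge $e$ of $x$. The items of $P_t\setminus\{x\}$ have independent uniform times in $[0,t]$. We apply Lemma 1 to them with $a=3/4$ and $s=t$.

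*The slot.* Suppose $e$ lies in a slot. Let $\psi(\tau,P,y)=1-1/K$ if the optimal set on $P$ has an edge of $y$ in that slot, and let $\psi=1$ otherwise. Then $c\ge-1$. The probability that no earlier proposal lies in the slot is $\mathbb E\prod\psi\ge a/t\ge3/4$.

*The resources.* Fix a resource used by $e$, and let $L$ be the total load of earlier proposals on it. Let $\rho\in[0,\eta]$ be the load on it of the edge of $y$ in the optimal set on $P$, with $\rho=0$ if there is no such edge. Put

$$\psi(\tau,P,y)=1+\frac{\exp(\Lambda\rho)-1}{K}\le1+\frac{(\exp(1)-1)\Lambda\rho}{K}.$$

The loads in a $K$-feasible set sum to at most $K$, so $c\le1.72\Lambda$. Since $1.72\ln(4/3)<1/2$, Lemma 1 gives

$$\mathbb E\exp(\Lambda L)=\mathbb E\prod\psi\le(4/3)^{1.72\Lambda}\le\exp(\Lambda/2).$$

Hence $\Pr[L>1-\eta]\le\exp(1-\Lambda/2)\le1/(5D)$.

A union bound over the slot and the at most $D$ resources shows that $e$ is accepted with probability at least $3/4-1/5>1/2$. □

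### A.3. Proof of Lemma 3

Let $g=|\mathrm{Ext}(\emptyset,P_{1/2})|$, so that $\mathbb Eg\ge\mathrm{OPT}/2$. During the run, the quantity $|A|+|\mathrm{Ext}(A,P)|$ never decreases. An arrival only enlarges $P$. If an edge of the extension is accepted, the remaining edges extend the new packing. Consequently, if the run accepts $k$ edges in total, the extension has size at least $g-k$ at all times after $1/2$.

Fix a feasible sequence $e_1,\dots,e_k$ of edges, on distinct items $x_1,\dots,x_k$. Let $\mathcal A$ be the event that the procedure accepts exactly this sequence in this order. Condition on arrival times $1/2<t_1<\dots<t_k$ for these items. Let $A_t=\{e_j:t_j<t\}$, which is now deterministic.

Apply Lemma 1 to $I\setminus\{x_1,\dots,x_k\}$ with $a=1/2$, $s=1$, and

$$\psi(t,P,y)=\mathbf 1[\mathrm{Ext}(A_t,P)\text{ has no edge of }y].$$

Here $c(t,P)=-|\mathrm{Ext}(A_t,P)|$. On $\mathcal A$, the pair $(A_t,P_t)$ in this application is the procedure's actual state, except at $t_1,\dots,t_k$. All other arrivals are rejected, so the product in Lemma 1 equals one. The exponential factor is at least $2^{g-k}$. Therefore

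$$\mathbb E[2^{g-k}\mathbf 1_{\mathcal A}\mid t_1,\dots,t_k]\le1.$$

The times satisfy $1/2<t_1<\dots<t_k$ with probability $2^{-k}/k!$. It follows that $\mathbb E[2^g\mathbf 1_{\mathcal A}]\le1/k!$. There are at most $|\mathcal E|^k$ sequences of length $k$, so

$$\mathbb E\big[2^g\theta^{|A|}\big]\le\sum_{k\ge0}\frac{(\theta|\mathcal E|)^k}{k!}=\exp(\theta|\mathcal E|).$$

Jensen's inequality gives $(\ln2)\,\mathbb Eg-\ln(1/\theta)\,\mathbb E|A|\le\theta|\mathcal E|$. The claim follows because $(\ln2)/2>1/3$. □

## Appendix B: Proofs for Section 3

### B.1. Proof of Lemma 4

Put $z=|X|$. If $z<\alpha$, the empty bundle suffices, so assume $z\ge\alpha$. By (2), the set

$$X'=\{e\in X:|B(e)|\le2\Lambda D/z\}$$

has at least $z/2$ elements.

For distinct $e,e'\in X'$, say that $e'$ *disturbs* $e$ if

$$r_{e'}^d>\eta(1-r_e^d)/2\quad\text{for some }d\in B(e).$$

In dimension $d$, the edges other than $e$ have total demand at most $1-r_e^d$. At most $2\Lambda$ of them can therefore satisfy this inequality, and none can if $r_e^d=1$. Each edge is thus disturbed by at most $4\Lambda^2D/z$ others.

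Join two edges of $X'$ if either disturbs the other. The resulting graph has average degree at most $8\Lambda^2D/z\le\alpha/4$. By Turán's theorem, it has an independent set of size at least

$$\frac{z/2}{1+\alpha/4}\ge\frac z\alpha.$$

Let $W$ be a subset of this set with $\lfloor z/\alpha\rfloor$ elements.

The sets $B(e)$, $e\in W$, are disjoint, since two edges that share a dimension above $\eta$ disturb each other. Their total size is an integer no larger than $2\Lambda D/\alpha$, and hence at most $\ell$. We use them as slots.

For $e\in W$ and $d\in B(e)$, let $s_d$ be the largest permitted margin not exceeding $1-r_e^d$. By precision, $1-r_e^d\in\{0\}\cup[2^{-b},1)$. Thus

$$(1-r_e^d)/2\le s_d\le1-r_e^d.$$

In this dimension, $e$ has demand at most $1-s_d$. Every other edge of $W$ has demand at most $\eta s_d$, because it does not disturb $e$. These other demands sum to at most $1-r_e^d\le2s_d$. In a dimension outside the slots, each demand is at most $\eta$ and their sum is at most one. Hence $W$ is a bundle. □

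### B.2. Proof of Lemma 5

For each $\mathbf J$, put $F_{\mathbf J}=f_{\mathbf J}(I)$ and fix a $2\alpha$-feasible set of that size. The number of its items outside $S$ is binomial with parameters $F_{\mathbf J}$ and $1/2$. This number is a lower bound on $f_{\mathbf J}(I\setminus S)$. Therefore

$$\mathbb E\big[(4/3)^{F_{\mathbf J}}\,2^{-f_{\mathbf J}(I\setminus S)}\big]\le1.$$

By (3), there are at most $e^{\alpha n}$ vectors $\mathbf J$. The term for $\mathbf J^*$ is at most the sum of all terms, so its expectation is at most $e^{\alpha n}$. By Jensen's inequality,

$$(\ln2)\,\mathbb Ef_{\mathbf J^*}(I\setminus S)\ge\ln(4/3)\,\mathbb EF_{\mathbf J^*}-\alpha n.$$

Moreover, $\mathbb EF_{\mathbf J^*}\ge\mathbb E\max_{\mathbf J}f_{\mathbf J}(S)\ge F/2$. Hence $\mathbb Ef_{\mathbf J^*}(I\setminus S)\ge F/5-2\alpha n$.

Applying Lemma 2 conditionally on $S$, with $K=2\alpha$, gives $16\alpha\,\mathrm{PRO}\ge F/5-2\alpha n$. □

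### B.3. Proof of Lemma 6

A *reserve* on $X$ assigns to each bin $u$ a profile $J_u$ and $\alpha$ bundles for $(u,J_u)$. These bundles must use items of $X$, and no item may occur twice in the entire reserve. Empty profiles are allowed, so a reserve exists.

Let $m_u$ be the number of slots of $J_u$. Choose a reserve that maximizes $m=\sum_um_u$, and let $Y$ be the set of its items. The reserve is $2\alpha$-feasible for $(J_u)_u$, so

$$|Y|=\alpha m\le F.$$

Consider a bin $u$ and a profile $J$ with more than $m_u$ slots. Choose a maximal family of item-disjoint bundles for $(u,J)$ on $X\setminus Y$. This family has fewer than $\alpha$ members. Otherwise, $\alpha$ of them could replace the bundles of $u$ in the reserve and increase $m$.

Let $H(X)$ be the set of edges in all these families. By (3),

$$|H(X)|\le ne^\alpha\alpha\ell\le ne^{2\alpha},$$

since $\ell\le\alpha$ and $\alpha^2\le e^\alpha$.

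Now let $M$ be a feasible packing on $X$. Let $M_u$ consist of its edges at $u$ that lie outside $H(X)$ and whose items lie outside $Y$.

Suppose that $|M_u|\ge\alpha(m_u+1)$. By Lemma 4, $M_u$ contains a bundle whose profile $J$ has more than $m_u$ slots. By maximality, this bundle shares an item with the family chosen for $(u,J)$. An item has only one edge to $u$, so that edge lies in $H(X)$. This contradicts the definition of $M_u$.

It follows that

$$|M\setminus H(X)|\le|Y|+\sum_u\alpha(m_u+1)\le2F+\alpha n.\qquad\square$$

### B.4. Proof of Lemma 7

Let $\mathcal E_S$ be the set of kept edges. It is fixed once $S$ is fixed. By (1) and Lemma 6,

$$\mathbb E|\mathcal E_S|=\mathbb E|H(S)|\le ne^{2\alpha}.$$

Let $M$ be an optimal packing of $I$. Its restriction to $S$ is feasible and has expected size $\mathrm{OPT}/2$. Using (1) and Lemma 6 again,

$$\mathbb E|M\cap\mathcal E_S|=\mathbb E|M\cap H(S)|\ge\mathrm{OPT}/2-2F-\alpha n.$$

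The set $M\cap\mathcal E_S$ is a feasible packing for the instance given to $\mathrm{Reopt}$. Apply Lemma 3 conditionally on $S$, with $\theta=e^{-2\alpha}$, and take expectations. This yields

$$2\alpha\,\mathrm{KER}\ge\tfrac13\big(\mathrm{OPT}/2-2F-\alpha n\big)-n.$$

Rearranging and using $\alpha\ge1$ proves the claim. □

### B.5. Proof of Lemma 8

Fix an optimal packing with large edges. Its edges on items outside $S$ have expected reward $\mathrm{OPT}^{\rm large}/2$. We divide these edges $e=(u,x)$ into three classes. Note that $\sum_up_u\le\mathrm{MAT}$.

*Edges with $w_e>p_u$.* Compare the greedy runs on $S$ and on $S\cup\{x\}$. They agree until $x$ is matched. If $x$ is still free when $e$ is scanned, then so is $u$, because $w_e>p_u$. Thus $x$ receives an edge of reward at least $w_e$ in the greedy matching of $S\cup\{x\}$. By (1), this class has expected reward at most $\mathbb E\sum_up_u\le\mathrm{MAT}$.

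*Edges with $w_e\le p_u/(\Lambda D)$.* A bin holds at most $\Lambda D$ large edges. This class therefore has reward at most $\sum_up_u\le\mathrm{MAT}$.

*The remaining edges.* Each satisfies $\omega_u\le w_e<2\omega_u$ for one of the $Z$ choices of $i$. Given $S$ and $i$, let $O_\omega$ be the unit-reward optimum for copy $\omega$, and let $A_\omega$ be its simulated output. The expected reward of this class is at most $2Z\,\mathbb E\sum_\omega\omega O_\omega$.

Applying (4) to each copy gives

$$\mathbb E\sum_\omega\omega O_\omega\le640\alpha\left(\mathbb E\sum_\omega\omega|A_\omega|+\mathbb E\sum_u\omega_u\right).$$

The values $\omega$ are distinct powers of two. For each item, the sum of $\omega$ over the accepting copies is thus at most twice the largest such $\omega$. Hence $\mathbb E\sum_\omega\omega|A_\omega|\le2\,\mathrm{LARGE}$. Also, $\sum_u\omega_u\le\mathrm{MAT}$.

Adding the three classes yields

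$$\mathrm{OPT}^{\rm large}/2\le2\,\mathrm{MAT}+1280Z\alpha\,(2\,\mathrm{LARGE}+\mathrm{MAT}),$$

which implies the lemma. □

### B.6. Proof of Theorem 1

Let $A_1,A_2,A_3$ be the expected rewards of the three branches, so that $3\,\mathrm{ALG}=A_1+A_2+A_3$. By Lemma 2, the optimum on small edges is at most $8A_1$, and $\mathrm{MAT}\le8A_2$. Splitting an optimal packing into small and large edges and applying Lemma 8 gives

$$\mathrm{OPT}\le8A_1+6000Z\alpha(A_3+8A_2)\le144000\,Z\alpha\,\mathrm{ALG}.$$

Keeping only the best large edge in each bin shows that $\mathrm{OPT}^{\rm large}\le\Lambda D\cdot\mathrm{MAT}$. Therefore we also have

$$\mathrm{OPT}\le8A_1+8\Lambda DA_2\le24\Lambda D\cdot\mathrm{ALG}.$$

Finally, $\Lambda$ and $Z$ are $O(\ln2D)$, and $\Lambda+\nu=O(\ln(2D)\ln(2b))$. Hence $Z\alpha=O(\sqrt{D\ln2b}\,\ln^22D)$. The reductions in Section 2 transfer the guarantee to both arrival models. □

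## Appendix C: Proofs for Section 4

### C.1. Proof of Lemma 9

A type appears with probability $1-e^{-1/q}\ge1/(2q)$. A group therefore appears in full with probability at least $(2q)^{-q}$. The groups are independent, so some group appears in full with probability at least $1-1/e$. The expected optimum is at least $(1-1/e)q$.

Consider the first item accepted by an online algorithm, and let $G$ be its group. The number of accepted items is at most $s$ plus the number of later arrivals from $G$. Group $G$ has total rate one, and future arrivals are independent of the past. The expected reward is thus at most $s+1$. □

### C.2. Proof of Theorem 2

Set

$$Q=\left\lfloor\frac{b-1}{\log_2D}\right\rfloor\ge2,\qquad q=\left\lfloor\min\left\{\frac D2,\sqrt{\frac{D\ln Q}{2\ln(2D)}}\right\}\right\rfloor,\qquad k=\left\lceil\frac{q\ln(2q)}{\ln Q}\right\rceil.$$

Since $b\le2Q\log_2D$, we have $\ln(2b)=O(\ln Q\ln(2D))$. Hence $q+1=\Omega(\Phi/\ln2D)$. If $q<2$, the theorem is trivial, so assume $q\ge2$.

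The choice of $q$ gives

$$qk\le q+\frac{q^2\ln(2D)}{\ln Q}\le D.$$

We use the dimensions $(i,j)\in[q]\times[k]$ and put zero demands in any others. Each capacity is $C=2q^Q\le2^b$.

The groups are the words $G\in\{0,\dots,Q-1\}^k$. There are $Q^k\ge(2q)^q$ of them. For $i\in[q]$, type $(G,i)$ has demand

$$\begin{cases}C-(q-1)q^{G_j}&\text{in dimension }(i,j),\\[2pt] q^{G_j}&\text{in dimension }(i',j)\text{ with }i'\ne i.\end{cases}$$

One item of each type in a group uses exactly $C$ in every dimension $(i,j)$, so each group is feasible.

Now take types $(G,i)$ and $(G',i')$ with $G\ne G'$. If $i=i'$, both demand more than $C/2$ in dimension $(i,1)$, so they conflict. Otherwise, choose $j$ with $G_j\ne G'_j$, and assume by symmetry that $G_j>G'_j$. Their total demand in dimension $(i',j)$ is

$$C-(q-1)q^{G'_j}+q^{G_j}>C.$$

Thus items from different groups always conflict. Lemma 9 with $s=1$ bounds the ratio by $2/((1-1/e)q)=O(\ln(2D)/\Phi)$. □

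### C.3. Proof of Proposition 1

For large $D$, choose $q=\sqrt D\,e^{-O(\sqrt{\log D})}$, with $q\le\sqrt D$, so that the partitions of Fotakis et al. (2026) have at most $D$ points. Use the points as dimensions, the partitions as groups, and the blocks as types. There are $q^{3q}\ge(2q)^q$ groups.

For the first case, take unit capacities and let a block demand one unit on each of its points. Each group is feasible, and blocks from different groups intersect. Lemma 9 applies with $s=1$.

For the second case, take capacity $2q$ at every point. Let a block demand $q$ on its own points and one on every other point. All edges are light. A full group uses $2q-1$ at each point and is feasible. Two blocks from different groups fill the capacity at a common point, after which no third item fits. Lemma 9 applies with $s=2$. □
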